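# Privacy Tradeoffs for Discrete Ratings: Asymptotically Optimal Accuracy with Exponentially Small Leakage in Analytic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The ratings from which a recommender learns a user's tastes also expose attributes she may wish to hide. When ratings are real numbers and the attribute merely shifts them, the midpoint protocol of Ioannidis et al. hides it perfectly, with optimal accuracy. We ask what remains possible when ratings are discrete.

We consider $n$ independent ratings, one per item, that depend on a binary attribute and a bounded profile of fixed dimension. Their probabilities are known, uniformly analytic and bounded away from zero, and they identify the profile stably. For every such model, every $\kappa>0$ and all large $n$, we construct a protocol with mean square error at most $(\Gamma+\kappa)/n$, in which the attribute changes the probability of any output by a factor of only $1+e^{-\Omega(n)}$. The constant $\Gamma$ is an explicit function of two Fisher information matrices. It is locally minimax among all protocols with vanishing leakage.

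We also prove limits on privacy and disclosure. If the linear model with Gaussian or logistic noise is rounded to stars, then for almost every catalog a perfectly private message carries no information. For some logistic catalogs, leakage $e^{-Cn}$ already rules out useful estimation. For binary ratings with either noise, a private and accurate protocol with item-by-item disclosure must reveal the entire profile of every biased item.

## 1 Introduction

A recommendation service, which we call the *analyst*, asks a new user for ratings and estimates a profile of her tastes. The same ratings can predict her gender or her political views [2, 3]. The user would like the analyst to learn her profile and nothing further about such an attribute.

Ioannidis, Montanari, Weinsberg, Bhagat, Fawaz and Taft [1] solved this problem for the linear model

$$r_j=\langle x,v_j\rangle+s\,b_j+\varepsilon_j. \tag{1}$$

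Here $x$ is the user's profile, $s\in\{-1,+1\}$ is her attribute, and item $j$ has latent vector $v_j$ and bias $b_j$. In their *midpoint protocol*, the analyst discloses $b_j$ and the user reports $r_j-sb_j$. This is perfectly private and maximally accurate, and no smaller item-by-item disclosure suffices. They ask how these conclusions extend to other statistical tasks, and what changes when privacy holds only up to a factor.

Actual feedback consists of likes and stars, from which a bias cannot be subtracted. An item can also be informative about users of one type and nearly useless for the other. Removing the mean effect of the attribute is then insufficient, because the variance and all higher moments of an estimate depend on it too. *How well can the attribute be hidden in such a model, and at what price in accuracy and disclosure?*

We answer this for *regular* models (Definition 1). In these, ratings are independent and take finitely many values. Their probabilities are analytic in a bounded profile of fixed dimension, are bounded below, and identify the profile stably. No linear or low-rank structure is needed, and all items may differ. Our results are as follows.

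- **Exponentially small leakage at optimal accuracy** (Section 5). Let $J_+$ and $J_-$ be the average Fisher information matrices of the two types, and set
$$\Gamma=\tfrac12\operatorname{tr}\big(J_+^{-1}+J_-^{-1}+|J_+^{-1}-J_-^{-1}|\big).$$
For every $\kappa>0$ and large $n$, we attain error $(\Gamma+\kappa)/n$ with privacy parameter $e^{-cn}$, where $c>0$ depends on $\kappa$ and the regularity parameters. No protocol with vanishing leakage has a better local minimax constant than $\Gamma$.
- **Limits on privacy** (Section 6). Round (1), with Gaussian or logistic noise, to finitely many values. For almost every catalog, perfect privacy then leaves the analyst with no information. For some regular logistic catalogs, leakage $e^{-Cn}$ already forces essentially trivial accuracy. The order of our exponent is therefore optimal over the class.
- **Necessity of full disclosure** (Section 6). For binary ratings with either noise, an item-by-item disclosure must distinguish each biased profile from every other profile. Otherwise the error stays bounded away from zero on some regular catalogs, even if leakage $1/4$ is allowed.

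As in [1], the model is known exactly and both parties follow the protocol. The constants in our construction come from compactness arguments, and we do not claim that it is practical.

## 2 Related Work

**Attribute obfuscation.** The closest work is [1], whose framework we adopt. Its optimality theorems concern the real-valued model (1), and it evaluates rounding experimentally. Other defenses, such as [2, 4], are tested against particular classifiers. Benhamouda and Joye [5] treat profile learning with cryptographic tools. Our guarantees are information-theoretic.

**Perfect privacy and private estimation.** Calmon et al. [6] and Rassouli and Gündüz [7] study releases that are independent of a secret under one known joint distribution. The definition of [1] requires independence for every profile at once, which is a continuum of constraints. Its multiplicative relaxation is an instance of Pufferfish privacy [8]. Asymptotic efficiency has been studied under central [9] and local [10] differential privacy. Those notions protect individual observations, whereas our attribute affects all $n$ of them.

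**Gaussian approximation.** Le Cam's theory [11] suggests a simple protocol: compute an efficient estimate, then add noise until the two types have the same covariance. This makes the leakage tend to zero and explains the constant $\Gamma$. The underlying matrix optimization is Helstrom's [12]. The leakage, however, is controlled only by the error of a central limit theorem. Our main task is to make it exponentially small without losing accuracy.

**Exact simulation.** A Bernoulli factory turns a coin of unknown bias $p$ into one of bias $f(p)$ [13]. Nacu and Peres [14] obtain exponential tails on the number of tosses when $f$ is analytic. For identical binary items in dimension one, their theorem already gives exponentially small leakage at a constant-factor loss in accuracy. We must avoid that loss, and we can toss each item's coin only once. We borrow the sampling of power series by a random degree [14, 15] and the use of recursion for exact sampling [17]. Factories were used to make approximate guarantees exact in mechanism design by Dughmi et al. [16].

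## 3 Technical Background

### 3.1 Discrete Rating Models

Profiles lie in the closed unit ball $\Theta\subset\mathbb R^d$. A *catalog* consists of $n$ items. A user $(x,s)$ produces independent ratings $r_j\in\{1,\dots,q\}$ with probabilities $p_j(r\mid x,s)$.

**Definition 1.** A catalog is *$\lambda$-regular* if the following hold for both values of $s$.

1. Each $p_j(r\mid\cdot,s)$ is at least $\lambda$ on $\Theta$. It extends holomorphically to the $\lambda$-neighborhood of $\Theta$ in $\mathbb C^d$, with modulus at most $1/\lambda$.
2. For all $x,x'\in\Theta$,
$$\frac1n\sum_{j,r}\big(p_j(r\mid x,s)-p_j(r\mid x',s)\big)^2\ge\lambda\|x-x'\|^2 .$$

The main example is the *threshold model*, obtained by rounding (1) at thresholds $\tau_1<\dots<\tau_{q-1}$:

$$\mathrm P(r_j>i)=F\big(\langle x,v_j\rangle+sb_j-\tau_i\big). \tag{2}$$

Here $F$ is the standard Gaussian or logistic distribution function. We call the case $q=2$, $\tau_1=0$ the model of *likes*. If the item profiles $(b_j,v_j)$ are bounded and $\frac1n\sum_jv_jv_j^{\mathsf T}$ is uniformly positive definite, then (2) is regular with $\lambda$ independent of $n$.

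Let $I_{j,s}(x)$ be the Fisher information matrix of item $j$. Define

$$J_s=\frac1n\sum_jI_{j,s},\qquad A_s=J_s^{-1},\qquad \Sigma^*=\tfrac12\big(A_++A_-+|A_+-A_-|\big),\qquad \Gamma=\operatorname{tr}\Sigma^*,$$

where $|M|=(M^2)^{1/2}$. These are functions of $x$, and $\Sigma^*\succeq A_\pm$. Regularity gives $J_s\succeq\lambda I$. By Cauchy's estimates, it also makes the $I_{j,s}$ uniformly bounded and Lipschitz.

### 3.2 Four Known Results

A *sign* is a random variable with values $\pm1$.

**Fact 1** (Doubling; [14, Theorem 2 and Proposition 21], applied to $2p-\frac12$ on $[\frac38,\frac58]$). There is an algorithm that reads independent signs of unknown mean $\theta\in[-\frac14,\frac14]$ and returns a sign of mean exactly $2\theta$. The number of signs read has exponential tails, uniformly in $\theta$. In particular, its mean is at most an absolute constant $C_0$.

**Fact 2** (Steinitz lemma [18]). Vectors of norm at most one in $\mathbb R^D$ that sum to zero can be ordered so that all partial sums have norm at most $D$.

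**Fact 3** (van Trees inequality [19]). Let $x$ have the product cosine-squared prior on a cube of half-width $a$, and let a smooth model have Fisher information $\mathcal I(x)$. Then every estimator satisfies
$$\mathrm E(\hat x-x)(\hat x-x)^{\mathsf T}\succeq\big(\mathrm E\,\mathcal I(x)+\pi^2a^{-2}I\big)^{-1}.$$

**Fact 4** (Two-constants theorem [20]). Let a bounded domain $\Omega\subset\mathbb C$ contain a segment $E$ and a compact set $\mathcal C$. There is $\omega\in(0,1)$ with the following property. If $f$ is holomorphic, $|f|\le M$ on $\Omega$, and $|f|\le\delta\le M$ on $E$, then $|f|\le\delta^\omega M^{1-\omega}$ on $\mathcal C$.

## 4 Modeling Privacy Tradeoffs

Following [1], a *protocol* has three parts.

- The *disclosure* is a deterministic map $L$ that the analyst applies to each item. The user receives the results.
- The *obfuscation scheme* is a randomized map from her ratings, her attribute and the disclosure to a message.
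- The *estimator* computes $\hat x$ from the message and the catalog.

For a fixed catalog, let $\mathrm P_{x,s}$ be the law of the message.

**Definition 2.** A protocol is *$\epsilon$-private* if $\mathrm P_{x,s}(S)\le e^\epsilon\,\mathrm P_{x,-s}(S)$ for all $x$, $s$ and events $S$. Its *leakage* is $\sup_x\mathrm{TV}(\mathrm P_{x,+},\mathrm P_{x,-})$.

An $\epsilon$-private protocol has leakage at most $\epsilon$, and zero leakage is the perfect privacy of [1]. Our protocol satisfies the multiplicative condition. Our lower bounds assume only small leakage.

**Definition 3.** The *loss* at $(x,s)$ is $\mathrm E_{x,s}\|\hat x-x\|^2$.

The estimator $\hat x=0$ has worst-case loss $1$. We will use the standard two-point bound: if $\mathrm{TV}(\mathrm P_{x,s},\mathrm P_{x',s})\le\delta$, then the loss at $(x,s)$ or at $(x',s)$ is at least

$$(1-\delta)\|x-x'\|^2/4. \tag{3}$$

## 5 An Optimal Protocol

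We fix a *neutral law* $\mu_x$ that does not depend on $s$. One sample from it estimates $x$ about as well as $m$ ratings privately can, where $m$ is a large constant. The user turns blocks of $m$ ratings into exact samples of $\mu_x$, spending barely more than one block per sample.

A single block reproduces $\mu_x$ only up to a Taylor remainder. A rarely invoked correction cancels this remainder. The correction needs independent coins with a common bias, which the catalog does not supply, so the sampler obtains them by calling itself.

> **Algorithm 1: Neutral Sampling Protocol (NSP)**
>
> DISCLOSURE. The analyst reveals the item models $p_j$.
>
> OBFUSCATION SCHEME.
> 1. From a small random set of items, compute a rough estimate $\bar x$ and keep it secret.
> 2. Arrange the other items into blocks of size $m$.
> 3. Call the recursive procedure SAMPLE, defined below, $T\approx n/m$ times.
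> 4. Round the average of the results to a finite grid and send it. With exponentially small probability, send a random grid point instead.
>
> ESTIMATOR. The analyst takes the message as $\hat x$.

**Theorem 1.** *Fix $d$, $q$, $\lambda>0$ and $\kappa>0$. There are positive constants $c,\delta_0,H,n_0$ such that, for every $\lambda$-regular catalog with $n\ge n_0$ items:*

1. *NSP is $e^{-cn}$-private.*
2. *The loss of NSP at every $(x,s)$ is at most $(\Gamma(x)+\kappa)/n$.*
3. *Let a protocol have leakage at most $\delta_0$, whatever its disclosure. For each $s$, its worst-case loss on any cube $x^*+[-H/\sqrt n,H/\sqrt n]^d\subset\Theta$ is at least $(\Gamma(x^*)-\kappa)/n$.*

Letting $\kappa$ tend to zero slowly shows that the optimal local loss is $(\Gamma+o(1))/n$ for every privacy level $\epsilon_n\to0$ with $\log(1/\epsilon_n)=o(n)$. Within this range, stronger privacy costs nothing to first order.

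If the analyst knew $s$ and saw the ratings, the optimal constant would be $\operatorname{tr}A_s$. We have
$$\max_s\operatorname{tr}A_s\le\Gamma\le\operatorname{tr}A_++\operatorname{tr}A_- .$$
Equality holds on the left exactly when $J_+-J_-$ is semidefinite. Otherwise privacy costs both types some accuracy. In model (1) with Gaussian noise, $J_+=J_-$, and the formula $\Gamma/n$ reduces to the loss of the midpoint protocol.

### 5.1 Proof of Theorem 1

Assume $\kappa\le1/4$. It suffices to prove part 2 with $O(\kappa)$ in place of $\kappa$, where the implied constant depends only on $d$ and $\lambda$. The letter $C$ denotes constants depending only on $d,q,\lambda,\kappa$. Fix an integer $k$ with $2^k>C_0$. We will choose further constants $m$, $\ell$, $\vartheta$ and $n_0$, in that order.

**The neutral law.** The functions $\Sigma^*$ of regular catalogs are uniformly bounded, uniformly positive definite and equicontinuous. By the Arzelà–Ascoli and Weierstrass theorems, there is a finite list of symmetric matrix polynomials that contains, for each such catalog, a member $\Sigma$ with

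$$(1+\kappa)\Sigma^*\preceq\Sigma\preceq(1+2\kappa)\Sigma^*\quad\text{on }\Theta. \tag{4}$$

Both types use the same $\Sigma$. Let $\psi$ be the density on $\mathbb R^d$ proportional to $\exp(-\|y\|_1/\sqrt\kappa)$. Its logarithm is Lipschitz, so

$$e^{-C\|w\|}\le\psi(y-w)/\psi(y)\le e^{C\|w\|}. \tag{5}$$

Let $\nu_x$ be the law of $d$ independent signs with means $x_i/2$. Define $\mu_x$ as the law of $(Y,\xi)$, where
$$Y=x+\frac{G+\zeta}{\sqrt m},\qquad G\sim N(0,\Sigma(x)),\quad\zeta\sim\psi,\quad\xi\sim\nu_x,$$
and $G,\zeta,\xi$ are independent. The signs $\xi$ serve only to feed the recursion. We have

$$\mathrm EY=x,\qquad m\,\mathrm E\|Y-x\|^2\le(1+2\kappa)\Gamma(x)+2d\kappa. \tag{6}$$

Around a point $\bar x\in\Theta$, write $x=\bar x+h/\sqrt m$ and $Y=\bar x+y/\sqrt m$. Let $\phi_S$ denote the density of $N(0,S)$. In these coordinates, $\mu_x$ has density
$$t_h(y,\xi)=\nu_x(\xi)\int\psi(y-w)\,\phi_{\Sigma(x)}(w-h)\,dw .$$

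For large $m$, this formula is holomorphic in $h$ near the polydisc $\mathbb D=\{h\in\mathbb C^d:\|h\|_\infty\le1\}$. There the Gaussian factor has modulus at most $Ce^{-\|w\|^2/C}$. By (5), $|t_h|\le C\psi$ and $t_0\ge\psi/C$. By analytic continuation, $t_h$ has total mass one. The Schwarz lemma gives

$$|t_h-t_0|\le C\|h\|_\infty\,t_0\qquad(h\in\mathbb D). \tag{7}$$

**The pilot estimate and the blocks.** Choose $\kappa'\in(0,\kappa]$ so small that deleting any $\kappa'n$ or fewer items leaves an average Fisher information of at least $(1+\kappa/2)^{-1}J_s$, everywhere on $\Theta$. The user puts each item in a *pilot set* independently with probability $\kappa'/2$.

**Lemma 1.** *For each fixed $\varrho>0$, she can compute $\bar x\in\Theta$ from the pilot ratings so that, with probability $1-e^{-\Omega(n)}$, the pilot set has at most $\kappa'n$ items and $\|\bar x-x\|\le\varrho$. The bound is uniform over users and $\lambda$-regular catalogs.*

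*Proof.* Let $\bar x$ minimize
$$Q(z)=\sum_{j\in\text{pilot}}\sum_r\big(\mathbf 1\{r_j=r\}-p_j(r\mid z,s)\big)^2$$
over a finite net of $\Theta$. By regularity,
$$\tfrac12\kappa'\lambda n\|z-x\|^2\le\mathrm EQ(z)-\mathrm EQ(x)\le Cn\|z-x\|^2 .$$
Take the mesh to be a small multiple of $\varrho$. In expectation, the net point nearest to $x$ then beats every net point farther than $\varrho$ from $x$ by $\Omega(n)$. Each $Q(z)$ is a sum of $n$ independent bounded terms, as is the size of the pilot set. Hoeffding's inequality and a union bound finish the proof. ∎

Call a block $B$ of $m$ items *adequate* if
$$J_B:=\frac1m\sum_{j\in B}I_{j,s}(\bar x)\succeq\Sigma(\bar x)^{-1}.$$
Apply Fact 2 to the centered matrices $I_{j,s}(\bar x)$ of the items outside the pilot set. In the resulting order, any $m$ consecutive matrices have an average within $C/m$ of the average over all these items. For large $m$, such a block has $J_B\succeq(1+\kappa)^{-1}J_s(\bar x)$, so it is adequate by (4). If the pilot set has at most $\kappa'n$ items, the user thus obtains
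$$n_B=\lfloor(1-\kappa)n/m\rfloor$$
disjoint adequate blocks. Conditionally on the pilot stage, their ratings are still independent with laws $p_j(\cdot\mid x,s)$.

**Matching Taylor coefficients.** One block can imitate the neutral law to order $k$ at $\bar x$.

**Lemma 2.** *For all sufficiently large $m$, every adequate block $B$ has a Markov kernel $K_B(y,\xi\mid r_B)$ whose output density*
$$a_h=\sum_{r_B}K_B(\cdot\mid r_B)\prod_{j\in B}p_j\big(r_j\mid\bar x+h/\sqrt m,\,s\big)$$
*satisfies*
$$|t_h-a_h|\le C\|h\|_\infty^{k+1}\,t_0\qquad(h\in\mathbb D). \tag{8}$$

*Proof.* All expectations in this proof are under the user $(\bar x,s)$. Put
$$Z=\frac{J_B^{-1}}{\sqrt m}\sum_{j\in B}\nabla\log p_j(r_j\mid\bar x,s),\qquad \Lambda_h=\prod_{j\in B}\frac{p_j(r_j\mid\bar x+h/\sqrt m,s)}{p_j(r_j\mid\bar x,s)} .$$

*Step 1: a Gaussian limit.* Write the $j$-th factor of $\Lambda_h$ as $1+w_j$. For $h\in\mathbb D$ we have $\mathrm Ew_j=0$ and $|w_j|\le C/\sqrt m$, so $\mathrm E|\Lambda_h|^4\le C$. Moreover, $w_j$ differs from $m^{-1/2}h^{\mathsf T}\nabla\log p_j$ by a centered term of size $O(1/m)$. Expanding the logarithm and applying Chebyshev's inequality gives
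$$\Lambda_h=\exp\big(h^{\mathsf T}J_BZ-\tfrac12h^{\mathsf T}J_Bh+o_P(1)\big).$$

Consider any sequence of catalogs, points $\bar x$, attributes and adequate blocks with $m\to\infty$, and any $h_m\in\mathbb D$. Pass to a subsequence along which $\bar x$, $\Sigma(\bar x)$, $J_B$ and $h_m$ converge, with limits $x_\infty$, $S$, $J$ and $h$. The central limit theorem gives $Z\Rightarrow N(0,J^{-1})$. By Hoeffding's inequality, $Z$ is uniformly sub-Gaussian.

Suppose that continuous functions $f_m$ converge locally uniformly to $f$ and satisfy $|f_m(z)|\le Ce^{C\|z\|}$. Uniform integrability then yields

$$\mathrm E[\Lambda_{h_m}f_m(Z)]\longrightarrow\int f(z)\,\phi_{J^{-1}}(z-h)\,dz. \tag{9}$$

*Step 2: an approximate kernel.* Let $K^0$ output $y=Z+G'+\zeta$ and $\xi\sim\nu_{\bar x}$, where $G'\sim N(0,\Sigma(\bar x)-J_B^{-1})$ and $\zeta\sim\psi$, all drawn independently. Adequacy makes this covariance positive semidefinite. Put $a_h^0=\mathrm E[\Lambda_hK^0]$. We claim that

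$$|t_h-a_h^0|\le\delta_m\psi\quad(h\in\mathbb D),\qquad\delta_m\to0, \tag{10}$$

uniformly over all choices.

Otherwise, take a sequence as in Step 1 that violates this at points $(y_m,\xi)$. By the Arzelà–Ascoli theorem, we may assume that $g_m(w)=\psi(y_m-w)/\psi(y_m)$ converges locally uniformly to some $g$. Apply (9) to $f_m(z)=\mathrm E\,g_m(z+G')$, which is allowed by (5). It shows that $a^0_{h_m}(y_m,\xi)/\psi(y_m)$ tends to
$$\nu_{x_\infty}(\xi)\int g(w)\,\phi_S(w-h)\,dw .$$
By dominated convergence, $t_{h_m}(y_m,\xi)/\psi(y_m)$ has the same limit. This contradiction proves (10).

*Step 3: bounded estimators of monomials.* Consider the matrix indexed by multi-indices $|\alpha|,|\alpha'|\le k$ whose entries are the coefficients of $h^\alpha$ in $\mathrm E[\Lambda_hZ^{\alpha'}(1-\|Z\|)_+]$. Since $h_m$ in (9) is arbitrary, these functions of $h$ converge uniformly on $\mathbb D$ along the subsequences of Step 1. The entries therefore converge to
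$$\int P_\alpha(z)\,z^{\alpha'}(1-\|z\|)_+\,\phi_{J^{-1}}(z)\,dz,$$
where $P_\alpha$ is the coefficient of $h^\alpha$ in $\exp(h^{\mathsf T}Jz-\frac12h^{\mathsf T}Jh)$.

The polynomial $P_\alpha$ equals $(Jz)^\alpha/\alpha!$ plus terms of lower degree. So the limit matrix pairs two bases of the polynomials of degree at most $k$ through an inner product, and it is invertible. It follows that, for large $m$, the original matrices have uniformly bounded inverses. Taking linear combinations, we obtain real statistics $\chi_\alpha$, $|\alpha|\le k$, which vanish when $\|Z\|>1$ and satisfy
$$|\chi_\alpha|\le C,\qquad\mathrm E[\Lambda_h\chi_\alpha]=h^\alpha+(\text{terms of degree above }k).$$

*Step 4: correcting the kernel.* Let $e_\alpha(y,\xi)$ be the coefficient of $h^\alpha$ in $t_h-a_h^0$. It is real and has total mass zero. By (10) and Cauchy's estimates, $|e_\alpha|\le\delta_m\psi$. Define
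$$K_B=K^0+\sum_{|\alpha|\le k}e_\alpha\chi_\alpha .$$
This has total mass one. Where the correction is nonzero we have $\|Z\|\le1$, and hence $K^0\ge\psi/C$ by (5). So $K_B\ge0$ for large $m$.

By construction, $t_h-a_h$ has no Taylor terms of degree at most $k$. It is bounded by $C\psi$ on $\mathbb D$. The Schwarz lemma and $t_0\ge\psi/C$ give (8). ∎

**The recursive sampler.** Fix $m$ large enough for all the preceding statements. For a large integer $\ell$, set
$$\varrho=2^{1-\ell},\qquad\beta=8\sqrt m\,2^{-\ell},\qquad\eta=\beta^k .$$
For each block, define $g_h$ by

$$t_h=(1-\eta)a_h+\eta\,g_h. \tag{11}$$

Then $g_h=t_h+\frac{1-\eta}{\eta}(t_h-a_h)$, so $g_0=t_0$. By (7) and (8), $|g_h-t_0|\le C\beta\,t_0$ whenever $\|h\|_\infty\le\beta$. Cauchy's estimates give

$$g_h=t_0\Big(1+\sum_\alpha\gamma_\alpha\,(h/\beta)^\alpha\Big),\qquad\gamma_0=0,\quad|\gamma_\alpha|\le C\beta. \tag{12}$$

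The $\gamma_\alpha$ are real functions of $(y,\xi)$ that the user knows without looking at the block's ratings. Each $t_0\gamma_\alpha$ has mass zero, because $g_h$ has mass one.

Since $2^k>C_0$, we can fix $\ell$ so large that

$$\beta<1,\qquad2^d|\gamma_\alpha|\le1\ \text{ for all }\alpha,\qquad\eta\,d\,C_0^\ell\le\kappa/16. \tag{13}$$

> **Procedure SAMPLE.** Take the next unused block $B$ and mark it as used.
>
> With probability $1-\eta$, draw $(y,\xi)$ from $K_B(\cdot\mid r_B)$. Otherwise:
>
> 1. Draw $\alpha\in\{0,1,2,\dots\}^d$ with probability $2^{-d-|\alpha|}$.
> 2. For each coordinate $i$, produce $\alpha_i$ signs by applying the $\ell$-fold composition of the algorithm of Fact 1 to *base signs*. To make a base sign, call SAMPLE and take $\xi_i$ from its result. With probability $1/2$, replace this by an independent sign of mean $-\bar x_i/2$.
> 3. Let $W$ be the product of the $|\alpha|$ signs produced. Draw $(y,\xi)$ from the density $t_0(1+2^dW\gamma_\alpha)$, using the coefficients of block $B$.
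>
> Return $(\bar x+y/\sqrt m,\ \xi)$.

The expression in step 3 is a probability density by (13). The user makes $T=\lfloor(1-3\kappa)n/m\rfloor$ top-level calls and lets $\bar Y$ be the average of their first components. If the pilot set is too large, or if some call finds no unused block, she sets $\bar Y=0$.

To analyze the recursion, consider an *ideal run*. In it, a call that finds no unused block is answered by an oracle with a fresh sample of $\mu_x$.

**Lemma 3.** *There is a constant $\vartheta>0$ with the following property. Suppose the pilot stage succeeds as in Lemma 1. Conditionally on the history before it, every call in the ideal run returns a sample with law exactly $\mu_x$. Under the same conditioning, the number $N$ of blocks it uses, including those of nested calls, satisfies*
$$\mathrm Ee^{\vartheta N}\le1+\delta,\qquad\delta:=(1+\kappa)\vartheta .$$

*Proof.* We use induction on the number of unused blocks at the start of the call. If there are none, the oracle answers and $N=0$. Otherwise, every nested call starts with fewer unused blocks, so both claims hold for it.

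*The output law.* By induction, the base signs are independent, and those for coordinate $i$ have mean $(x_i-\bar x_i)/4$. This is at most $2^{-1-\ell}$ in absolute value, so Fact 1 applies at all $\ell$ levels. The signs produced in step 2 are therefore independent, with means
$$2^\ell(x_i-\bar x_i)/4=2h_i/\beta .$$
Thus $\mathrm E[W\mid\alpha]=(2h/\beta)^\alpha$. Also $\|h\|_\infty\le\beta/4$, so (12) shows that the correction branch has output density
$$\sum_\alpha2^{-d-|\alpha|}\,t_0\big(1+2^d(2h/\beta)^\alpha\gamma_\alpha\big)=g_h .$$
The other branch reads fresh ratings and has output density $a_h$. By (11), the call has output density $t_h$.

*The number of blocks.* Let $M$ be the number of base signs requested by the correction branch. Since $\mathrm E|\alpha|=d$, Wald's identity gives $\mathrm EM\le dC_0^\ell$.

The variable $M$ also has exponential tails, uniformly in $x$ and $\bar x$. Indeed, a sum of i.i.d. variables $X_i$ with exponential tails, over a random number $R$ of terms with exponential tails, again has exponential tails. This follows by taking $u$ large in
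$$\mathrm P\Big(\sum_{i\le R}X_i>ut\Big)\le\mathrm P(R>t)+\mathrm P\Big(\sum_{i\le t}X_i>ut\Big).$$
We apply this observation a fixed number of times.

The cost of a nested call may be correlated with its result, and hence with $M$. To control this, let a nested call use $N'$ blocks and lead to the base sign $\sigma$. Each value $b$ of $\sigma$ has conditional probability at least $1/4$. By induction, conditionally on the history,
$$\mathrm E\big[e^{\vartheta N'};\sigma=b\big]\le\mathrm P(\sigma=b)+\mathrm E\big[e^{\vartheta N'}-1\big]\le(1+4\delta)\,\mathrm P(\sigma=b).$$

Given $\alpha$, step 2 is a decision tree that reads base signs and stops almost surely. Multiply the last inequality along each path and sum over the leaves. This gives
$$\mathrm Ee^{\vartheta N}\le e^\vartheta\big(1-\eta+\eta\,\mathrm E(1+4\delta)^M\big)=1+\vartheta+4\delta\eta\,\mathrm EM+O(\vartheta^2).$$
The remainder is uniform, by the tail bound on $M$, and does not depend on the number of blocks. By (13), $4\delta\eta\,\mathrm EM\le\kappa\vartheta/2$. For a small enough constant $\vartheta$, the right side is at most $1+\delta$. ∎

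**Privacy.** After a successful pilot stage, the real and ideal runs agree unless all $n_B$ blocks are used. By Lemma 3 and Markov's inequality, this has probability at most
$$e^{\vartheta((1+\kappa)T-n_B)}\le e^{-\vartheta(\kappa n/m-1)} .$$
Together with Lemma 1, this gives a constant $c_1>0$ such that, for large $n$, the law of $\bar Y$ is within total variation $e^{-c_1n}$ of that of an average of $T$ independent copies of $Y$. The latter law does not depend on $s$.

The user projects $\bar Y$ onto $\Theta$ and rounds it to a $1/n$-net $\mathcal G\subset\Theta$ with at most $(3n)^d$ points. With probability $e^{-c_1n/2}$, she sends a uniform point of $\mathcal G$ instead. Each message then has probability at least $e^{-c_1n/2}/|\mathcal G|$. Its probabilities under the two types differ by at most $2e^{-c_1n}$. Their ratio is therefore at most $1+2|\mathcal G|e^{-c_1n/2}$, which proves part 1 with $c=c_1/3$.

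**Accuracy.** By (6), the average of $T$ independent copies of $Y$ has mean square error at most
$$\frac{(1+2\kappa)\Gamma(x)+2d\kappa}{mT}=\frac{\Gamma(x)+O(\kappa)}n .$$
Projection cannot increase the error, and rounding adds $O(n^{-3/2})$ to the loss. The exceptional events have exponentially small probability and squared error at most $4$. This proves part 2.

**Maximal accuracy.** Put the prior of Fact 3 on the given cube, and project $\hat x$ onto the cube. This can only lower the loss, and it ensures $\|\hat x-x\|^2\le4dH^2/n$. Let $R_s=\mathrm E_s(\hat x-x)(\hat x-x)^{\mathsf T}$, averaged over the prior. Since $J_s$ is Lipschitz and at least $\lambda I$, Fact 3 gives
$$nR_s\succeq A_s(x^*)-C\big(H^{-2}+H/\sqrt n\big)I .$$

Let $\Pi_+$ be the orthogonal projection onto the positive eigenspaces of $A_+(x^*)-A_-(x^*)$, and let $\Pi_-=I-\Pi_+$. Then
$$\operatorname{tr}\big(\Pi_+A_+(x^*)\big)+\operatorname{tr}\big(\Pi_-A_-(x^*)\big)=\Gamma(x^*).$$
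Switching the attribute changes $\mathrm E\|\Pi_{-s}(\hat x-x)\|^2$ by at most $4dH^2\delta_0/n$. Hence
$$n\operatorname{tr}R_s\ge n\operatorname{tr}(\Pi_+R_+)+n\operatorname{tr}(\Pi_-R_-)-4dH^2\delta_0\ge\Gamma(x^*)-C\big(H^{-2}+H/\sqrt n\big)-4dH^2\delta_0 .$$
Choose $H$ large, then $\delta_0$ small and $n_0$ large. The worst-case loss on the cube is at least its prior average $\operatorname{tr}R_s$, which proves part 3. ∎

## 6 Limits on Privacy and Disclosure

Unlike the midpoint protocol, NSP has nonzero leakage and discloses the items in full. Neither difference can be removed over the class of regular models.

### 6.1 Leakage

**Theorem 2.** *Consider the threshold model (2), with any disclosure.*

1. *For either noise, every $n$, and Lebesgue-almost every choice of item profiles, the message of a protocol with zero leakage has a law that does not depend on $(x,s)$.*
2. *Consider logistic likes in which every $v_j$ has first coordinate $1$ and every $b_j$ lies in $[1,2]$. There is an absolute constant $C$ such that leakage at most $e^{-Cn}$ forces worst-case loss at least $1-e^{-n}$.*

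The remaining coordinates in part 2 are arbitrary, so it includes regular catalogs.

*Proof.* Fix an event for the message. Its probability has the form

$$f_s(x)=\sum_{r}u_s(r)\prod_jp_j(r_j\mid x,s),\qquad0\le u_s\le1. \tag{14}$$

This is a constant plus a linear combination of products
$$\prod_{j\in U}F\big(\langle x,v_j\rangle+sb_j-\tau_{i_j}\big),$$
where $U$ is a nonempty set of items and each has one threshold $\tau_{i_j}$. Zero leakage means that $f_+=f_-$ on $\Theta$, and hence on $\mathbb R^d$ by analyticity. Write $a_j=\langle v_j,e_1\rangle$. We may assume all $a_j\ne0$.

**Part 1, Gaussian noise.** For the items with $a_j>0$, expand in terms of $1-F$ in place of $F$. Along $x=te_1$, every factor then tends to zero as $t\to\infty$. The logarithm of a product is
$$-\frac{t^2}2\sum_{j\in U}a_j^2-t\sum_{j\in U}a_j(sb_j-\tau_{i_j})+O(\log t).$$
Different choices of $(U,(i_j),s)$ give different pairs of polynomials in $(a,b)$ as the coefficients of $t^2$ and $t$. For almost every catalog, these pairs also differ numerically.

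The ratio of any two products then tends to $0$ or $\infty$. So the products of both types, together with the constant $1$, are linearly independent. The identity $f_+=f_-$ forces the coefficient of every product to vanish.

**Part 1, logistic noise.** The function $f_s(te_1)$ is meromorphic in $t\in\mathbb C$. Its poles lie on the finitely many vertical lines $\operatorname{Re}t=(\tau_i-sb_j)/a_j$, and it is bounded outside any fixed strips around them. For almost every catalog, the lines of the two types are disjoint.

The common function $f_+(te_1)=f_-(te_1)$ is therefore bounded on all of $\mathbb C$, so it is constant by Liouville's theorem. The same holds in all directions near $e_1$. Thus $f_s$ is constant on an open cone, and hence everywhere.

**Part 2.** Put $x=te_1$ and $w=e^t$, so that $w$ ranges over $E=[e^{-1},e]$. The probability of a like is $w/(w+e^{-sb_j})$. By (14), $f_s$ is a rational function of $w$ with
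$$|f_s(w)|\le\prod_j\frac{|w|+e^{-sb_j}}{|w+e^{-sb_j}|}.$$
In particular, it is bounded at infinity. The poles of $f_+$ lie in $[-e^{-1},-e^{-2}]$, and those of $f_-$ lie in $[-e^2,-e]$.

The circle $\mathcal C=\{|z+\frac12|=\frac12\}$ encloses the first interval, while the second interval and $E$ lie outside it. Cauchy's formula gives, for $w\in E$,
$$f_+(w)-f_+(\infty)=\frac1{2\pi i}\oint_{\mathcal C}\frac{f_+(z)-f_-(z)}{w-z}\,dz .$$

Fix a bounded domain that contains $\mathcal C\cup E$ and whose closure avoids both intervals. On it, $|f_\pm|\le e^{O(n)}$. If the leakage is at most $\delta$, Fact 4 bounds the integral by $\delta^\omega e^{O(n)}$. For $\delta=e^{-Cn}$ with $C$ large, we get $|f_+(e)-f_+(e^{-1})|\le e^{-n}$. The event was arbitrary, so (3) applies to the profiles $\pm e_1$. ∎

### 6.2 Disclosure

In model (1), disclosing the biases is enough [1]. For likes, the latent vector of a biased item must be disclosed too.

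**Theorem 3.** *Consider likes with Gaussian or logistic noise. Let $(b,v)\ne(b',v')$ be item profiles with $b\ne0$ and $v\ne0$. There are positive constants $\lambda,c,n_0$, depending on these profiles, such that the following holds for $n\ge n_0$. If a protocol has $L(b,v)=L(b',v')$ and leakage at most $1/4$ on every $\lambda$-regular catalog of likes, then its worst-case loss is at least $c$ on one such catalog.*

*Proof.* Take an orthonormal basis of $v^\perp$. Let the catalog $\mathcal V$ contain $\lfloor n/d\rfloor$ unbiased items for each basis vector, and let all its other items be $(b,v)$.

Form a random catalog by replacing each copy of $(b,v)$ by $(b',v')$ independently with probability $w\le1/4$. This leaves the disclosure unchanged. With probability $1-o(1)$, at least half the copies survive. In that case the catalog is $\lambda$-regular for a fixed $\lambda$, as is $\mathcal V$ itself.

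Fix an interior point $x^*$ of $\Theta$, to be chosen below, and let $x=x^*+tv$. The ratings of the basis items have a law that does not depend on $t$. Averaged over the random catalog, the other ratings are i.i.d. likes with probability
$$\pi_s(t,w)=(1-w)F(\langle x,v\rangle+sb)+wF(\langle x,v'\rangle+sb').$$
Let $G_s(\pi)$ be the law of the message when that probability is $\pi$. Convexity of total variation gives

$$\mathrm{TV}\big(G_+(\pi_+(t,w)),\,G_-(\pi_-(t,w))\big)\le\tfrac14+o(1). \tag{15}$$

Write $u=\langle x^*,v\rangle$ and $u'=\langle x^*,v'\rangle$. The Jacobian of $(t,w)\mapsto(\pi_+,\pi_-)$ at $(0,0)$ is nonzero exactly when $D_+\ne D_-$, where
$$D_s=\frac{F(u'+sb')-F(u+sb)}{F'(u+sb)} .$$
We can always choose $x^*$ so that this holds.

**Case 1: $b\ne b'$.** Take $x^*=0$. By the symmetry of the noise, $D_+=-D_-\ne0$.

**Case 2: $b=b'$.** Then $v\ne v'$, so we can take $x^*$ with $u'>u$. Now
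$$D_s=\int_0^{u'-u}\frac{F'(u+sb+z)}{F'(u+sb)}\,dz .$$
Since $F'$ is strictly log-concave, the integrand is strictly decreasing in $u+sb$. As $b\ne0$, we get $D_+\ne D_-$.

The Jacobian remains nonzero at $(0,w_0)$ for small $w_0>0$. By the inverse function theorem, two nearby parameter pairs have the same $\pi_-$ and different values $\pi,\pi'$ of $\pi_+$. By (15),
$$\mathrm{TV}\big(G_+(\pi),G_+(\pi')\big)\le\tfrac12+o(1).$$
For small $w_0$, both values have the form $\pi_+(t,0)$ with $x^*+tv\in\Theta$. These two laws are therefore the message laws on $\mathcal V$ of two distinct profiles, chosen independently of $n$. Now apply (3). ∎

## 7 Extensions

### 7.1 Partial Feedback

Suppose that, in a regular catalog, a user of type $s$ rates item $j$ independently with probability $\rho_j^s$, bounded away from $0$ and $1$. Treating "unrated" as one more value gives a regular catalog with information matrices $\rho_j^sI_{j,s}$. Theorem 1 then also covers inference from the set of rated items.

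The sub-sampling method of [1] keeps item $j$ with probability $\min(\rho_j^+,\rho_j^-)$, which can be much less accurate. For example, let every item be unbiased and appear twice, with rating probabilities $(\rho,1-\rho)$ and $(1-\rho,\rho)$, where $\rho<1/2$ is fixed. Sub-sampling retains a fraction $2\rho$ of the information. But $J_+=J_-$, so $\Gamma$ equals the non-private constant. This is consistent with [1], whose optimality theorem concerns protocols that reveal which items they use.

### 7.2 Categorical Attributes

Let $s$ range over a fixed finite set, and require privacy between every pair of values. Theorem 1 then holds with
$$\Gamma=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq A_s\ \text{for all }s\}=\max\Big\{\sum_s\operatorname{tr}(\Pi_sA_s):\ \Pi_s\succeq0,\ \sum_s\Pi_s=I\Big\}.$$
The equality is semidefinite duality.

For parts 1 and 2, replace $\Sigma^*$ by a feasible matrix of trace at most $\Gamma+\kappa$ that depends continuously on $(A_s)$. A partition of unity provides one, since the constraints are convex and a strictly feasible near-minimizer remains so under small perturbations. For part 3, replace $\Pi_\pm$ by an optimal dual solution and switch the attribute in each term. The rest of the proof is unchanged.

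### 7.3 Perfect Privacy from a Reserve of Items

The first part of Theorem 2 depends on the catalog being finite.

**Proposition 4.** *Suppose the user has an infinite sequence of disclosed items whose prefixes of length at least $n\ge n_0$ are $\lambda$-regular, and the analyst cannot see how many she rates. Then there is a protocol with zero leakage and loss at most $(\Gamma(x)+\kappa)/n$. It uses finitely many ratings almost surely, and more than $n$ with probability at most $\epsilon=e^{-cn}$.*

*Proof.* Let $\mathrm P_{x,\pm}$ be the output laws of NSP on the finite set $\mathcal G$, and let $\bar{\mathrm P}_x$ be their average. Since NSP is $\epsilon$-private,
$$g_x^0=\big(\bar{\mathrm P}_x-(1-\epsilon)\mathrm P_{x,s}\big)/\epsilon$$
is a strictly positive probability vector, continuous in $x$. We sample it by the method of Keane and O'Brien [13].

Given a positive continuous family $g^i$, use Lemma 1 on a long enough prefix to obtain an estimate $\bar x$ such that $\tilde g_x^i:=\mathrm E_{x,s}\,g^i_{\bar x}<2g_x^i$ for all $x$. Then $g^{i+1}=2g^i-\tilde g^i$ is again a positive continuous family of probability vectors. Iterating gives
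$$g^0=\sum_{i\ge0}2^{-i-1}\tilde g^i,$$
and each $\tilde g^i$ can be sampled from finitely many ratings.

The user runs NSP with probability $1-\epsilon$ and samples $g^0$ otherwise. For both types the message has law $\bar{\mathrm P}_x$, whose loss obeys the bound of Theorem 1. ∎

## 8 Conclusion

In regular models of discrete ratings, the asymptotic cost of hiding an attribute is determined by the Fisher information matrices of the user types. Accuracy arbitrarily close to this limit is compatible with exponentially small leakage. Two other properties of the midpoint protocol can fail after rounding: perfect privacy from a finite catalog, and the sufficiency of disclosing biases.

Several questions remain. Our exponential lower bound on leakage uses a special family of catalogs, and we do not know whether generic catalogs permit faster decay. We have no explicit bound on the block size as a function of the dimension. It would also be useful to know how much privacy survives when the item models are themselves estimated from data.

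## References

[1] S. Ioannidis, A. Montanari, U. Weinsberg, S. Bhagat, N. Fawaz and N. Taft. Privacy tradeoffs in predictive analytics. arXiv:1403.8084, 2014.

[2] U. Weinsberg, S. Bhagat, S. Ioannidis and N. Taft. BlurMe: Inferring and obfuscating user gender based on ratings. *RecSys*, 2012.

[3] M. Kosinski, D. Stillwell and T. Graepel. Private traits and attributes are predictable from digital records of human behavior. *PNAS*, 2013.

[4] G. Beigi et al. Privacy-aware recommendation with private-attribute protection using adversarial learning. arXiv:1911.09872, 2019.

[5] F. Benhamouda and M. Joye. How to profile privacy-conscious users in recommender systems. arXiv:1812.00125, 2018.

[6] F. P. Calmon, A. Makhdoumi and M. Médard. Fundamental limits of perfect privacy. *ISIT*, 2015.

[7] B. Rassouli and D. Gündüz. On perfect privacy. arXiv:1712.08500, 2017.

[8] D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Syst.*, 2014.

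[9] A. Smith. Efficient, differentially private point estimators. arXiv:0809.4794, 2008.

[10] L. Steinberger. Efficiency in local differential privacy. arXiv:2301.10600, 2023.

[11] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[12] C. W. Helstrom. *Quantum Detection and Estimation Theory*. Academic Press, 1976.

[13] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

[14] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15(1A):93–115, 2005.

[15] L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. arXiv:1612.08923, 2016.

[16] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[17] M. Huber. *Perfect Simulation*. CRC Press, 2016.

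[18] V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.* 14, 1980.

[19] H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[20] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
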